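\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Learning Time of Contextual Bandits with Rewards Generated by a Marginally Stable Linear Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the rewards and contexts of a bandit come from a linear Gaussian dynamical system, each action both earns a reward and measures the hidden state. This paper asks how long a learner needs to match the best policy that knows the system, when no stability margin is assumed. The answer is finite, but exponential in a power of the state dimension $d$. For $k$ actions, $m$ context coordinates and a bounded signal-to-noise ratio, one algorithm has regret $\mathrm{poly}(d,k,m)\,n^{1-1/(800d^2)}$ over $n$ rounds on every marginally stable system. It needs neither observability, mixing, nor knowledge of $d$. Conversely, there are systems with $d$, $k$ and $m$ polylogarithmic in $n$ on which every learner has regret $n/\mathrm{polylog}(n)$. Hence, for $k,m\le d$, the horizon needed to reach average regret $1/d$ is $\exp(d^{\Theta(1)})$. In contrast, a polynomial horizon suffices to match the Kalman filter that uses only the contexts. The lower bound builds a chain of one-time pads inside a time-invariant linear Gaussian system.
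\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit, a learner repeatedly selects an action and sees only the reward of that action. The classical theory takes the rewards to be independent over time \cite{LS}. The only purpose of exploration is then to estimate fixed parameters, and what is not learned now can be learned later.

The restless bandit \cite{Whittle} lets the environment evolve whatever the learner does. Even a policy that knows the dynamics must then explore, in order to track the state \cite{SU}, and the best such policy is the natural benchmark. Sublinear regret against it is known for finite Markov chains \cite{ORAM} and for finite partially observed models \cite{XCGZ}, with constants that depend on mixing properties of the environment. Ortner et al.\ \cite{ORAM} point out that some of this dependence might be an artifact, since actions cannot move the state. For general mixing processes, \cite{GK,Khaleghi} compete with approximations of the optimal policy.

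The contextual bandit adds a side observation. Recent regret bounds for latent dynamics use restricted benchmarks, such as an oracle that infers the state from contexts alone \cite{LiS}, or a policy without feedback in a stable system \cite{HCAO}.

Gornet, Hosseinzadeh and Sinopoli \cite{PIES,ARES} combine these settings. Their contexts and rewards are outputs of an unknown, marginally stable Linear Gaussian Dynamical System (LGDS). Their algorithm ARES predicts rewards from a window of $s$ past contexts. Its regret bound is superlinear for fixed $s$ and depends on how fast the Kalman filter forgets. Past rewards are left out of the filter because including them destroys its steady state, and missing contexts are left to future work. Related work uses past rewards \cite{GS,GMS}, but measures regret against a player who sees the state, and that regret is in general linear for every policy. This leaves the basic question open. \emph{Can a learner do as well as the best policy that knows the system, and how long a window does it need?}

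For prediction, short windows suffice: a past that carries $I$ nats about the future can be replaced by a window of length $I/\varepsilon$, at an average divergence of $\varepsilon$ \cite{SKLV}. For an LGDS, $I$ is of order $d\log n$. One might therefore expect a regret of $\mathrm{poly}(d,k,m)\sqrt n$, up to logarithms, with no stability margin. This paper shows that no such bound holds, and determines the learning time up to a polynomial in the exponent.
\begin{itemize}
\item A window of length $s$ loses at most $\mathrm{poly}(d,k,m)\,s^{-1/(80d^2)}$ per round against the optimal policy, for all marginally stable systems with bounded signals (Theorem \ref{thm:window}).
\item One learner has regret $\mathrm{poly}(d,k,m)\,n^{1-1/(800d^2)}$ on all these systems, also when contexts are missing (Theorem \ref{thm:upper}).
\item Systems of polylogarithmic size force regret $n/\mathrm{polylog}(n)$ (Theorem \ref{thm:lower}). Both the learning time and the necessary window are therefore exponential in a power of $d$ (Corollary \ref{cor:time}).
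\end{itemize}
To our knowledge, these are the first bounds for this model against the optimal policy that are uniform in the stability margin. Exponential lower bounds are known for identification and control of linear systems \cite{TP,TZMMP}, where they come from states that are hard to excite or to steer. Here nothing is steered, and the learner may be told the dynamics. Its loss comes from measurements that it did not take in time.

Section \ref{sec:problem} defines the model and the regret. Section \ref{sec:window} shows that a finite window is enough. Section \ref{sec:error} relates model error to lost reward. Section \ref{sec:strategy} gives the algorithm and both regret bounds, Section \ref{sec:hard} describes the hard systems, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\smallskip\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, and $\mathscr N(\mu,\Sigma)$ for the normal distribution. Logarithms are natural and unmarked norms are Euclidean or spectral. The letter $C$ denotes an absolute constant that may change from line to line. Signs of vectors are taken coordinatewise.

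\section{Problem Statement}\label{sec:problem}
As in \cite{ARES}, the state $z_t\in\mathbb R^d$, the context $\theta_t\in\mathbb R^m$ and the rewards of the actions $a\in[k]$ obey
\begin{equation}\label{eq:system}
\begin{cases}
z_{t+1}=\Gamma z_t+\xi_t,\quad z_0\sim\mathscr N(0,\Sigma_0),\\
\theta_t=C_\theta z_t+\phi_t,\\
X_{t,a}=\langle c_a,z_t\rangle+\eta_{t,a}.
\end{cases}
\end{equation}
The variables $z_0$, $\xi_t\sim\mathscr N(\mu,Q)$, $\phi_t\sim\mathscr N(0,R)$ and $\eta_{t,a}\sim\mathscr N(0,\sigma_\eta^2)$ are independent. In round $t\in[n]$, a \emph{policy} selects $a_t$ from its past observations and private randomness, and then observes $X_{t,a_t}$ and $\theta_t$. The upper bounds also allow the context to be withheld on any set of rounds fixed and announced in advance, including all rounds.

\begin{assumption}\label{as:unknown}
The learner knows $n$, $k$, $m$ and the number $B$ below. The dimension $d$ and all parameters of \eqref{eq:system} are unknown.
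\end{assumption}
\begin{assumption}\label{as:stable}
Every eigenvalue of $\Gamma$ has modulus at most one.
\end{assumption}
\begin{assumption}\label{as:scale}
The noise satisfies $R\succeq I$ and $\sigma_\eta\ge1$. For $t\in[n]$, every reward and every context coordinate has second moment at most $B^2$.
\end{assumption}

Let $J(\pi)\triangleq\E\sum_{t\le n}X_{t,a_t}$ be the value of a policy $\pi$, and let $J^*\triangleq\sup_\pi J(\pi)$. The supremum is taken for the true system, so the competing policies know it. The regret of a learner $\hat\pi$ is
\begin{equation}
R_n\triangleq J^*-J(\hat\pi).
\end{equation}

\begin{remark}
The expected regret in \cite{ARES} is taken against $\arg\max_a\langle c_a,z_t\rangle$. Subtracting from it the smallest value that any policy can attain on the same system gives $R_n$. Thus $R_n$ is exactly the part that is caused by not knowing the system.
\end{remark}

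\begin{remark}
Assumption \ref{as:scale} limits the size of the signals over the horizon. It does not limit their memory, the Jordan structure of $\Gamma$, or any Gramian. If a fixed system has observed signals that grow with time, then $B$ grows with $n$, and our bounds pay for this growth.
\end{remark}

\section{Window Representation of the System}\label{sec:window}
In this section the system is known. Divide $[n]$ into consecutive \emph{windows} of $s$ rounds, the last possibly shorter. An \emph{$s$-window policy} uses only the observations of the current window. Let $J_s^*$ be the supremum of $J$ over these policies, and put
\[
N_0\triangleq1000\,dk\log\big(3(m+1)B^2\big).
\]

\begin{theorem}\label{thm:window}
Under Assumptions \ref{as:stable} and \ref{as:scale}, for every $s\in[n]$,
\[
J^*-J_s^*\le4\sqrt k\,BN_0\;n\,s^{-1/(80d^2)}.
\]
\end{theorem}

Accurate prediction does not imply this result. A policy that has forgotten the past makes different measurements, which may keep it less informed indefinitely. The proof has three steps.

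\smallskip\noindent\textbf{$\bullet$ STEP 1:} Finding a time scale at which the system is quiet. Let $e_a(u)\triangleq c_a^\top\Gamma^uQ(\Gamma^\top)^uc_a$ be the energy of the impulse response at lag $u$. Assumption \ref{as:scale}, applied at $t=n$, gives $\sum_{u=0}^{n-1}e_a(u)\le B^2$.

\begin{lemma}\label{lem:gap}
Let $\kappa\ge d+1$ be an integer with $\kappa^{4d+4}\le n$. There is a positive integer $L\le\kappa^{4d+1}$ such that
\[
\sum_{L\le u<\kappa L}e_a(u)\le10^{5d}B^2/\kappa\qquad\text{for all }a\in[k].
\]
\end{lemma}

\noindent\textbf{$\bullet$ STEP 2:} Estimating everything slower than that scale. Fix an integer $N\ge N_0$ with $N^{80d^2}\le n$. Take $\kappa=N^{10d}$ in Lemma \ref{lem:gap}, and put $H=\kappa L$ and $h=H/N$. A \emph{segment} consists of $H$ consecutive rounds in $[n]$. Its first $kh$ rounds are used to play each action $h$ times in a row. Let $\mathscr D$ be the resulting rewards and let $t_1$ be the next round. A round $t$ of the segment is \emph{late} if $t\ge t_1+L$.

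\begin{lemma}\label{lem:forecast}
For every late round $t$ and every $a\in[k]$, we have $\Var\big(\langle c_a,\Gamma^Lz_{t-L}\rangle\mid\mathscr D\big)\le B^2/N^2$.
\end{lemma}

\noindent\textbf{$\bullet$ STEP 3:} Imitating a better informed policy. The standardized innovations of a Kalman filter are independent standard normals, however much the filter knows \cite{Kailath}. We can therefore feed our own innovations to a simulated policy that knows more. This is the Knothe--Rosenblatt coupling used in causal transport \cite{BBLZ}.

\begin{lemma}\label{lem:coupling}
For every policy $\pi$ and every segment, some policy that uses only the observations of the segment earns, in expectation over the late rounds, at most $4\sqrt kBH/N$ less than $\pi$.
\end{lemma}

\section{Controlling Model Error}\label{sec:error}
The \emph{array} of a set of rounds is the vector $\mathbf Y$ of all rewards and all delivered context coordinates in those rounds. It does not depend on the actions. We use the following fact throughout. Under any policy, the likelihood of a history is the marginal density of the observed coordinates, times factors that do not depend on the system. In particular, conditional laws given a history are Gaussian, and their covariances depend only on the actions played.

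Call a Gaussian law of an array \emph{regular} if its covariance is $\succeq I$ and has diagonal entries at most $B^2$. By Assumption \ref{as:scale}, the law of a window given any earlier history is regular. Let $J(\pi,P)$ be the value of $\pi$ under $P$, and put $Z_P^2\triangleq\E_P\|\mathbf Y\|^2$. Let $\Delta(P,P')$ be the largest absolute difference between corresponding means or covariances of $P$ and $P'$. Covariances between different actions in the same round are omitted, since they cannot be observed.

\begin{lemma}\label{lem:compare}
Let $P,P'$ be regular laws of an array with at most $s$ rounds and with $q$ coordinates. Put $\Delta=\Delta(P,P')$.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta\le1$, then $|J(\pi,P)-J(\pi,P')|\le5qB\sqrt{s\Delta}\,Z_P$ for every policy $\pi$.
\item If actions are drawn independently and uniformly, then the densities $p,p'$ of the history satisfy
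\[
1-\int\sqrt{pp'}\ge\frac{\min\{\Delta,1\}^2}{512k^2B^4}.
\]
\end{enumerate}
\end{lemma}

The parameters of \eqref{eq:system} are unbounded, but the laws that they generate have a small cover.

\begin{lemma}\label{lem:net}
Among the $d$-dimensional systems satisfying Assumptions \ref{as:stable} and \ref{as:scale}, there is a finite set $\mathscr M_d$ with
\[
\log|\mathscr M_d|\le C(d+k+m)^2\log\big(2n(k+m)B\big)
\]
such that each of these systems has a representative in $\mathscr M_d$ under which the value of every policy differs by at most $5$.
\end{lemma}

\section{Bandit Strategy}\label{sec:strategy}
The strategy has two parts. \textbf{Part 1} draws a model from a tempered posterior, as in \cite{Zhang,AZ}. \textbf{Part 2} plans under that model for one window. The window need not be tuned to the system, because a long window contains the quiet scale of Lemma \ref{lem:gap} wherever it lies.

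\begin{center}\textbf{Algorithm: WIndowed Sampling of Environments (WISE)}\end{center}
\textbf{Input:} $n,k,m,B$.
\begin{enumerate}[leftmargin=*,label=Step \arabic*:]
\item Set $s=\lceil n^{1/10}\rceil$ and $\gamma=n^{-1/10}$. For every $d'\ge1$, give each $M\in\mathscr M_{d'}$ the weight $w(M)=2^{-d'}/|\mathscr M_{d'}|$.
\item For each window $j$:
\begin{enumerate}[label=(\alph*)]
\item Let $\mathcal L_j(M)$ be the likelihood under $M$ of the history so far. Let $P_j^M$ be the conditional law under $M$ of the array of the window.
\item Draw $M_j$ with probability proportional to $w(M)\sqrt{\mathcal L_j(M)}$.
\item With probability $\gamma$, play independent uniform actions throughout the window. Otherwise, follow a policy that maximizes $J(\cdot,P_j^{M_j})$ to within $1/n$.
\end{enumerate}
\end{enumerate}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:unknown}--\ref{as:scale}, WISE satisfies
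\begin{equation}\label{eq:upper}
R_n\le C(d+k+m)^3B^4\,n^{1-1/(800d^2)}.
\end{equation}
Moreover, if a policy $\pi$ uses only the past contexts and the observations of the current window, then
\begin{equation}\label{eq:weak}
J(\pi)-J(\mathrm{WISE})\le C(d+k+m)^3B^4\,n^{19/20}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:weak} covers the Kalman filter oracle of the experiments in \cite{ARES}, which uses only contexts. WISE matches that oracle after polynomially many rounds. The algorithm is not computationally efficient, and the exponents have not been optimized.

\subsection{How Tight Is the Regret Upper Bound?}
The exponent in \eqref{eq:upper} tends to one as $d$ grows. No bound with a polynomial prefactor can avoid this.

\begin{theorem}\label{thm:lower}
For every sufficiently large $n$, there is a finite family of systems satisfying Assumptions \ref{as:stable} and \ref{as:scale} with $B=2$ and $d,k,m\le(2\log n)^{720}$, such that every learner has
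\[
R_n\ge n/(\log n)^{74}
\]
on some member. The members differ only in the vectors $c_a$, and the learner may know the family.
\end{theorem}

Let $n^*(d)$ be the least integer with the following property. For all $n\ge n^*(d)$ and $k,m\le d$, some learner has $R_n\le n/d$ on every system of dimension at most $d$ that satisfies Assumptions \ref{as:stable} and \ref{as:scale} with $B=2$.

\begin{corollary}\label{cor:time}
For all large $d$,
\[
\exp\big(d^{1/721}\big)\le n^*(d)\le\exp\big(Cd^2\log d\big).
\]
Moreover, for large $n$ and $s=\lceil n^{1/10}\rceil$, some system in Theorem \ref{thm:lower} has $J^*-J_s^*\ge n/(2(\log n)^{74})$.
\end{corollary}

\begin{remark}
The lower bound persists if $(\Gamma,C_\theta)$ must be observable and $(\Gamma,Q^{1/2})$ controllable, as in \cite{ARES}. Add $\delta I$ to $Q$, and append $\delta z_t$ plus standard normal noise to the context. At $\delta=0$ the new coordinates are only a source of randomness. As $\delta\to0$, the values of all policies converge uniformly, by Lemma \ref{lem:compare}(i). Assumption \ref{as:scale} holds for small $\delta$, because the second moments in the construction are at most $3$.
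\end{remark}

\section{Study of a Hard Family}\label{sec:hard}
The hard system has a sequence of \emph{gates}, each fluctuating much faster than the previous one. A preview of gate $j$ is carried by many alternative \emph{message} actions. The sign pattern of gate $j-1$ decides which of them is affordable. Each message is masked by its own Gaussian \emph{pad}, in the manner of a one-time pad \cite{Shannon}. A pad can be read from a \emph{key} action, but only long beforehand, and there is time to read only a small fraction of the pads.

A policy that foresees gate $j-1$ reads the right pad, and so it foresees gate $j$. At the end of the chain, a few bits of initial knowledge have become almost $n$ profitable predictions. A policy without those bits cannot enter the chain at any level.

\subsection{Time Scales}
Let $\ell$ be the power of two with $\log n\le\ell<2\log n$. Put
\[
\epsilon=\ell^{-4},\qquad 2^r=\epsilon^{-8},\qquad\beta=\epsilon^{18},\qquad K=\epsilon^{-36}.
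\]
Let $D$ be the largest integer with $K^{D+3}\le n$. From now on $n$ is large, so that $D\ge1$, $2D+2\le\ell$, and $r=32\log_2\ell$ is smaller than any fixed positive power of $\ell$. For $j\in[D+1]$, define
\[
T_j=K^{D+3-j},\qquad h_j=\epsilon T_j,\qquad W_j=T_j/\epsilon,\qquad\alpha_j^2=\epsilon^{-3}/T_j.
\]
Let $L_1$ be the least integer that is at least $0.55n$ and congruent to $1$ modulo $h_1$. For $j\in[D]$, let $L_{j+1}=W_j+1$. Then $\ell$ divides $h_j$, and $h_j$ divides $L_j-1$. Also, $n/K^2<T_1\le n/K$, and $L_j,L_{j+1}\le K^2T_j$ for $j\in[D]$.

An exact delay of $L$ rounds needs $L$ states. A slow signal can be delayed approximately with far fewer.

\begin{lemma}\label{lem:delay}
Let $T\ge1$, and let $L\le K^2T$ be a positive integer. There is a stable system with at most $K^4+1$ states that has two jointly stationary, centered Gaussian outputs $\tilde x,x$, each with autocovariance $e^{-|u|/T}$ at lag $u$, such that for all $v\in\mathbb Z$,
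\begin{equation}\label{eq:delay}
\E\big(x(v)-\tilde x(v-L)\big)^2\le\epsilon^6,\qquad
\sum_{t\in\mathbb Z}\Big(\E[\tilde x(t)x(v)]-e^{-|t+L-v|/T}\Big)^2\le\epsilon^6T.
\end{equation}
\end{lemma}

A \emph{$(T,L)$-pair} consists of $r$ independent copies of $(\tilde x,x)$, regarded as two $\mathbb R^r$-valued processes.

\subsection{Contexts and Rewards}
An \emph{index} is a vector $i\in\{\pm1\}^r$. The following latent processes are defined on $\mathbb Z$ and are mutually independent:
\begin{itemize}
\item for $j\in[D]$, a gate $(\tilde g^j,g^j)$, which is a $(T_j,L_{j+1})$-pair;
\item for $j\in[D]$ and each index $i$, a pad $(\tilde p^{j,i},p^{j,i})$, which is a $(T_j,L_j)$-pair;
\item for each index $i$, a sequence $y^i(t)$ of independent standard normals.
\end{itemize}
The context is $\theta_t=(\theta_t^j)_{j\in[D]}$, where $\theta_t^j=g^j(t)+\phi_t^j$. All observation noises are independent standard normals.

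The family has one member for each index $\omega$. Define the switch
\[
\chi(t)\triangleq\Prob\Big(\mathrm{Binomial}\big(200\ell,\sin^2(\pi t/(2n))\big)\ge110\ell\Big).
\]
It is a trigonometric polynomial of degree at most $200\ell$ in $\pi t/n$. Hoeffding's inequality gives $\chi\le1/n$ on $[0,n/2]$ and $\chi\ge1-1/n$ on $[0.6n,n]$. Put
\[
\nu_t(1,i)=-1+\chi(t)\ind\{i=\omega\},\qquad
\nu_t(j,i)=\epsilon\langle i,g^{j-1}(t)\rangle-\ind\{t\not\equiv2j\bmod\ell\}\quad(2\le j\le D+1).
\]
Each reward is the sum of a nominal part, a signal and the observation noise. The actions are as follows, where $j\in[D]$, $b\in[r]$ and $i$ is an index. The first argument of an action is its \emph{level}.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
Action & Nominal part & Signal\\\hline
$\mathrm{key}(j,i,b)$ & $0$ & $\alpha_j\epsilon^{-2}\tilde p^{j,i}_b(t)$\\
$\mathrm{message}(j,i,b)$ & $\nu_t(j,i)$ & $\alpha_j\big(\tilde g^j_b(t)+\epsilon^{-2}p^{j,i}_b(t)\big)$\\
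$\mathrm{key}(D+1,i)$ & $0$ & $y^i(t+L_{D+1})$\\
$\mathrm{message}(D+1,i,\pm)$ & $\nu_t(D+1,i)$ & $\pm\beta y^i(t)$\\\hline
\end{tabular}
\end{center}

This is a system of the form \eqref{eq:system}. The pairs come from Lemma \ref{lem:delay} and the sequences $y^i$ from shift registers, all started in their stationary laws. The deterministic terms are trigonometric polynomials with at most $201\ell$ nonzero frequencies in total. A noiseless rotation block with drift, started at zero, generates $1-\cos\lambda t$ and $\sin\lambda t$. A block with transition matrix zero generates the constant.

There are at most $\epsilon^{-9}$ scalar pairs, and the shift registers have at most $K^4$ states in total. Hence $d\le K^5=\ell^{720}$. Also $k\le\epsilon^{-9}$, $m=Dr$, all second moments are at most $3$, and $\omega$ enters only the vectors $c_a$.

Let $\nu_t^*$ be the largest nominal part in round $t$, and put $\bar J\triangleq\E\sum_{t\le n}\nu_t^*$. This does not depend on $\omega$, because $\nu_t(1,i)\le0$. Theorem \ref{thm:lower} follows from the next two lemmas.

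\begin{lemma}\label{lem:informed}
For every $\omega$, we have $J^*\ge\bar J+\beta n/(9\ell)$.
\end{lemma}

\begin{lemma}\label{lem:uninformed}
For every learner, the average of its value over $\omega$ is at most $\bar J+4\beta n\ell^{-3/2}$.
\end{lemma}

\section{Conclusion}\label{sec:conclusion}
For an LGDS with bounded signals, a learner can approach the optimal policy at a rate that depends only on the size of the system. Stability margins, observability and regular delivery of contexts are not needed. The price is a learning time exponential in a power of $d$. That price cannot be avoided, and it arises only when the benchmark uses its rewards as measurements.

Two quantitative questions remain open. Theorem \ref{thm:lower} lets $d$ grow with $n$, so it does not exclude a bound $f(d,k,m)\,n^{1/2+o(1)}$ with $f$ exponential. It also concerns inverse polynomial accuracy, so the learning time for constant accuracy could be smaller.

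\appendices
\section{Appendix Overview}
Appendix \ref{app:window} proves the window theorem, Appendix \ref{app:upper} the regret upper bound, and Appendix \ref{app:lower} the lower bound. Auxiliary symbols are local to each proof. Apart from textbook facts, the only external result is Warren's bound on sign patterns, which is stated where it is used.

\section{STEP 1, STEP 2 and STEP 3 for Theorem \ref{thm:window}}\label{app:window}
We begin with an elementary substitute for Tur\'an-type inequalities on exponential sums. Let $A$ be a $d\times d$ matrix with spectrum in the closed unit disc. Write $\det(xI-A)=\sum_la_lx^l$, so that $\sum_l|a_l|\le2^d$. The Cayley--Hamilton theorem gives
\[
(xI-A)^{-1}=\frac1{\det(xI-A)}\sum_{l=1}^da_l\sum_{i=0}^{l-1}x^{l-1-i}A^i.
\]
Suppose that the circle $|x|=\rho\le2$ is at distance at least $\delta$ from the spectrum. For every $f$ that is continuous on the circle, it follows that
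\begin{equation}\label{eq:calculus}
\frac1{2\pi\mathrm i}\oint_{|x|=\rho}f(x)(xI-A)^{-1}dx=\sum_{i=0}^{d-1}b_iA^i,\qquad
\sum_i|b_i|\le\rho\,(4/\delta)^d\max_{|x|=\rho}|f(x)|.
\end{equation}

\subsection{STEP 1}
\begin{proof}[Proof of Lemma \ref{lem:gap}]
The $d+1$ intervals $(1/(\kappa^3T),2/T)$, for $T\in\{1,\kappa^4,\dots,\kappa^{4d}\}$, are disjoint. One of them contains $\log(1/|\lambda|)$ for no eigenvalue $\lambda$ of $\Gamma$. For this $T$, every eigenvalue is either \emph{fast}, with $|\lambda|^T\le e^{-2}$, or \emph{slow}, with $|\lambda|^{\kappa^3T}\ge e^{-1}$. Put $L=\kappa T$. For each integer $j\in[T,\kappa^3T]$, the circle $|x|=1/4$ separates the two parts of the spectrum of $\Gamma^j$, at distance at least $1/10$.

Let $\Pi_f$ and $\Pi_s$ be the corresponding spectral projections. Fix $z\in\mathbb R^d$ and write
\[
p(u)=c_a^\top\Gamma^uz=F(u)+S(u),\qquad F(u)=c_a^\top\Gamma^u\Pi_fz.
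\]
Put $\|p\|^2=\sum_{u=0}^{n-1}p(u)^2$. All arguments of $p$ below are less than $(d+1)\kappa^3T\le n$.

Apply \eqref{eq:calculus} with $A=\Gamma^T$, $f(x)=x^\kappa$ and $\rho=1/4$. The integral is $\Gamma^L\Pi_f$. So for $u\ge L$ we have $F(u)=\sum_ib_ip(u-L+iT)$, with $\sum_i|b_i|\le4^{-\kappa}40^d$. Therefore
\[
\sum_{L\le u<\kappa L}F(u)^2\le16^{-\kappa}40^{2d}\|p\|^2.
\]

Next take $A=\Gamma^j$ and $f(x)=1/x$, and subtract the integral over $|x|=1/4$ from the integral over $|x|=2$. Multiplying the result by $A$ gives $\Pi_s$. Thus $S(u)$ is a combination of $p(u+j),\dots,p(u+dj)$ whose coefficients have total modulus at most $2\cdot40^d$, and
\[
S(u)^2\le4\cdot40^{2d}\sum_{i=1}^dp(u+ij)^2.
\]
Average over the at least $\kappa^3T/2$ values of $j$, and then sum over $u<\kappa^2T=\kappa L$. This gives $\sum_{u<\kappa L}S(u)^2\le8d\,40^{2d}\|p\|^2/\kappa$. Combining the two parts,
\[
\sum_{L\le u<\kappa L}p(u)^2\le18d\,40^{2d}\|p\|^2/\kappa\le10^{5d}\|p\|^2/\kappa.
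\]
Summing over the columns $z$ of $Q^{1/2}$ proves the lemma.
\end{proof}

\subsection{STEP 2}
\begin{proof}[Proof of Lemma \ref{lem:forecast}]
Conditional variances are deterministic and do not depend on the means, so we center all variables. Let $t_a$ be the first round of the segment in which $a$ is played. Put $p(v)=c_a^\top\Gamma^vz_{t_a}$ and $u=t-t_a$, so that $h+L\le u<H$. Let $\delta^2=10^{5d}/\kappa$. By Lemma \ref{lem:gap},
\begin{equation}\label{eq:free}
\E\big(\langle c_a,\Gamma^Lz_{t-L}\rangle-p(u)\big)^2=\sum_{L\le l<u}e_a(l)\le\delta^2B^2.
\end{equation}

We express $p(u)$ through $p(0),\dots,p(h-1)$ with well spread weights. There are at least $h/(4d)$ integers $j\in[h/(2d),h/d]$. For each, write $u=qj+v_0$ with $0\le v_0<j$ and $1\le q\le2dN$. Apply \eqref{eq:calculus} with $A=\Gamma^j$, $f(x)=x^q$ and $\rho=1+1/q$, and take real parts:
\[
p(u)=\sum_{i=0}^{d-1}b_ip(v_0+ij),\qquad\sum_i|b_i|\le\Lambda\triangleq6(8dN)^d.
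\]
Averaging over $j$ gives $p(u)=\sum_{v<h}w_vp(v)$, with deterministic weights and $\|w\|_1\le\Lambda$. A position $v$ is used by $j$ only if $(u-v)/j$ is an integer in $[1,2dN]$. This holds for at most $2dN$ values of $j$. Hence $\|w\|_\infty\le8d^2N\Lambda/h$ and $\|w\|^2\le8d^2N\Lambda^2/h$.

The $\mathscr D$-measurable estimate $\sum_vw_vX_{t_a+v,a}$ differs from $p(u)$ by
\[
\sum_{v<h}w_v\sum_{l<v}c_a^\top\Gamma^l\xi_{t_a+v-1-l}+\sum_{v<h}w_v\eta_{t_a+v,a}.
\]
For a fixed lag $l<L$, the sum over $v$ has standard deviation at most $\|w\|\sqrt{e_a(l)}$. These lags contribute at most $\|w\|\sqrt LB$ in total. For a fixed $v$, the inner sum over $l\ge L$ has standard deviation at most $\delta B$. These lags contribute at most $\Lambda\delta B$. The observation noise contributes at most $\|w\|B$.

Now use \eqref{eq:free}, $L/h=N/\kappa$ and $N\ge1000d$. The conditional standard deviation in the lemma is at most
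\[
B\big(2\Lambda\delta+2\sqrt L\|w\|\big)\le\frac{B\Lambda\,(2\cdot10^{5d/2}+6dN)}{\sqrt\kappa}\le\frac{BN^{4d}}{N^{5d}}\le\frac BN.\qedhere
\]
\end{proof}

\subsection{STEP 3}
\begin{proof}[Proof of Lemma \ref{lem:coupling}]
Put $z=z_{t_1}$. Given $z$, the array from round $t_1$ onward is independent of the earlier array. Consider an \emph{informed} policy that is told $z$, draws a mock history of $\pi$ from its conditional law given $z$, and continues as $\pi$ would. It earns the same expected reward as $\pi$ in every round from $t_1$ on.

\emph{The coupling.} List the scalar observations of the segment from round $t_1$ on as $o_1,o_2,\dots$. Fix a late round $t$ and an action $a$, and let $Y=\langle c_a,z_t\rangle$. For a fixed list of actions, define
\[
v_i=\Var(o_i\mid\mathscr D,o_{<i}),\qquad g_i=\Cov(Y,o_i\mid\mathscr D,o_{<i})/\sqrt{v_i}.
\]
Define $\tilde v_i$ and $\tilde g_i$ in the same way, conditioning on $z$ as well. These numbers depend only on the actions chosen before $o_i$ is observed.

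Under any policy based on $\mathscr D$, the $o_i$ and private randomness, the innovations
\[
\varepsilon_i=\big(o_i-\E[o_i\mid\mathscr D,o_{<i}]\big)/\sqrt{v_i}
\]
are independent standard normals, and they are independent of $\mathscr D$ and of the private randomness. The innovations $\tilde\varepsilon_i$ of the informed policy have the same property, and they are also independent of $z$. The informed policy can recover its observations from its innovations. It is therefore a randomized rule that maps $z$ and the past $\tilde\varepsilon_i$ to actions.

Our policy collects $\mathscr D$, draws $z'$ from the law of $z$ given $\mathscr D$, and applies this rule to $z'$ and the $\varepsilon_i$. Then $(\mathscr D,z',\varepsilon)$ and our actions have the same joint law as $(\mathscr D,z,\tilde\varepsilon)$ and the informed actions. With sums over the observations made before round $t$, put
\[
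\hat Y_{t,a}=\E[Y\mid\mathscr D]+\sum_ig_i\varepsilon_i,\qquad
\tilde Y_{t,a}=\E[Y\mid z=z']+\sum_i\tilde g_i\varepsilon_i.
\]
In round $t$, our policy earns $\E\hat Y_{t,a_t}$ and the informed policy earns $\E\tilde Y_{t,a_t}$.

\emph{Old observations.} Keep in both sums only the observations made before round $t-L$. Then $\hat Y_{t,a}-\E[Y\mid\mathscr D]$ becomes a conditional expectation of $\E[Y\mid z_{t-L}]-\E[Y\mid\mathscr D]$. By Lemma \ref{lem:forecast}, its root mean square is at most $B/N$. The same argument applies to the informed policy, because $t-L\ge t_1$. By equality of laws, the truncated versions of $\hat Y_{t,a}$ and $\tilde Y_{t,a}$ differ by at most $2B/N$ in root mean square.

\emph{Recent observations.} Put $\iota_i=1-\tilde v_i/v_i\in[0,1)$. The law of total covariance and the Cauchy--Schwarz inequality give
\[
\big|g_i\sqrt{v_i}-\tilde g_i\sqrt{\tilde v_i}\big|\le B\sqrt{v_i-\tilde v_i}.
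\]
Since $|\tilde g_i|\le B$, it follows that $|g_i-\tilde g_i|\le2B\sqrt{\iota_i}$.

For any complete list of actions, let $\Sigma$ and $\tilde\Sigma$ be the covariances of all the $o_i$ given $\mathscr D$ and given $(\mathscr D,z)$, respectively. Then $\tilde\Sigma\succeq I$, and $\Sigma-\tilde\Sigma$ is positive semidefinite, with rank at most $d$ and norm at most $H(m+1)B^2$. As $H\le N^{60d^2}$ and $N\ge N_0$,
\[
\sum_i\iota_i\le\sum_i\log\frac{v_i}{\tilde v_i}=\log\frac{\det\Sigma}{\det\tilde\Sigma}
\le d\log\big(1+H(m+1)B^2\big)\le N^4.
\]

The terms $(g_i-\tilde g_i)\varepsilon_i$ are martingale differences. Each observation is recent for at most $L=H/\kappa$ values of $t$. Hence
\[
\sum_{t\text{ late}}\sum_{a}\E(\hat Y_{t,a}-\tilde Y_{t,a})^2\le8kB^2\big(H/N^2+LN^4\big)\le16kB^2H/N^2.
\]
By the Cauchy--Schwarz inequality, $\sum_{t\text{ late}}\E|\hat Y_{t,a_t}-\tilde Y_{t,a_t}|\le4\sqrt kBH/N$.
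\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Let $N=\lfloor s^{1/(80d^2)}\rfloor\ge\frac12s^{1/(80d^2)}$. In any round, the expected rewards of two policies differ by at most $2\E\max_a|X_{t,a}|\le2\sqrt kB$. This proves the theorem if $N<N_0$.

Otherwise, $H\le\kappa^{4d+2}\le s/N$. Fill each window with segments, leaving fewer than $H$ rounds, and apply Lemma \ref{lem:coupling} in each segment. At most $2n/N$ rounds lie outside the segments. At most $(k+1)n/N$ rounds lie in a segment without being late. The total loss against any $\pi$ is thus at most $(2k+10)\sqrt kBn/N\le2\sqrt kBN_0n/N$.
\end{proof}

\section{Proofs for Lemmas \ref{lem:compare} and \ref{lem:net} and Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}[Proof of Lemma \ref{lem:compare}]
(i) Restrict both laws to the coordinates that the policy observed. Let $\Sigma,\Sigma'$ be the restricted covariances, let $x$ be the observation minus its $P$-mean, and let $\delta$ be the $P$-mean minus the $P'$-mean. Then $\|\Sigma-\Sigma'\|\le q\Delta$ and $\|\delta\|\le\sqrt q\Delta$. Since $\Sigma,\Sigma'\succeq I$, twice the log-likelihood ratio is
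\[
\log\frac{\det\Sigma'}{\det\Sigma}+(x+\delta)^\top\Sigma'^{-1}(x+\delta)-x^\top\Sigma^{-1}x
\le q^2\Delta+q\Delta\|x\|^2+2\sqrt q\Delta\|x\|+q\Delta^2.
\]
The vector $x$ is part of the centered array, so $\E_P\|x\|^2\le qB^2$. The Kullback--Leibler divergence between the laws of the history is therefore at most $\frac52q^2B^2\Delta$. This also bounds $\int(\sqrt p-\sqrt{p'})^2$.

The total reward $U$ satisfies $U^2\le s\|\mathbf Y\|^2$. Also $Z_{P'}^2\le4Z_P^2$, because $\Delta\le1$ and every variance is at least one. The claim now follows from
\[
\Big|\int U(p-p')\Big|^2\le2\big(\E_PU^2+\E_{P'}U^2\big)\int(\sqrt p-\sqrt{p'})^2.
\]

(ii) By polarization, there is a statistic whose mean or variance differs by at least $\Delta$ under the two laws, and which is either one coordinate or the sum or difference of two jointly observable coordinates. Uniform actions reveal it with probability at least $k^{-2}$, independently of the array. Its laws $\mathscr N(u,v)$ and $\mathscr N(u',v')$ have $v,v'\le4B^2$. Their Hellinger affinity is
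\[
\Big(1-\frac{(v-v')^2}{(v+v')^2}\Big)^{1/4}\exp\Big(-\frac{(u-u')^2}{4(v+v')}\Big)\le\exp\Big(-\frac{\Delta^2}{256B^4}\Big).
\]
Observing more coordinates cannot increase the affinity. Finally, $1-e^{-x}\ge x/2$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Warren's theorem \cite{Warren}, in the form given in \cite{GJ}, states that $M\ge p$ real polynomials of degree at most $g$ in $p$ variables realize at most $(8egM/p)^p$ sign patterns in $\{-,0,+\}^M$.

The means and covariances of the array of all $n$ rounds are polynomials of degree at most $2n+3$ in $p\le5(d+k+m)^2$ system parameters. Under Assumption \ref{as:scale}, they lie in $[-B^2,B^2]$. Take a grid of mesh at most $(n(k+m)B)^{-4}$ on this interval. Apply Warren's theorem to all differences between one of these polynomials and one grid point, repeating polynomials if there are fewer than $p$. For each sign pattern realized by a system satisfying the assumptions, keep one such system. The resulting set has the stated size.

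Two systems with the same pattern have $\Delta\le(n(k+m)B)^{-4}$. Lemma \ref{lem:compare}(i), with $s=n\le q\le n(k+m)$ and $Z_P\le\sqrt qB$, shows that their values differ by at most $5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first prove \eqref{eq:weak}. By Lemma \ref{lem:net}, at an additive cost of $10$, we may assume that the true system is some $M^*\in\mathscr M_d$. Put
\[
P_j=P_j^{M^*},\qquad\Delta_j=\min\{\Delta(P_j,P_j^{M_j}),1\},\qquad\mathcal E=\log(1/w(M^*)).
\]

\emph{Model error.} Let $\Phi_j=\sum_Mw(M)\sqrt{\mathcal L_j(M)/\mathcal L_j(M^*)}$. Then $\Phi_1=1$ and $\Phi_j\ge w(M^*)$. Condition on the history and on the policy used in window $j$. The mean of $\Phi_{j+1}/\Phi_j$ is then the affinity between $M$ and $M^*$ under that policy, averaged over the tempered posterior. It is at most one, and Lemma \ref{lem:compare}(ii) applies with probability $\gamma$. Thus
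\[
\E\Big[\frac{\Phi_{j+1}}{\Phi_j}-1\Big]\le-\frac{\gamma\,\E\Delta_j^2}{512k^2B^4}.
\]
Summing over $j$ and using $\log x\le x-1$ gives
\begin{equation}\label{eq:estimation}
\sum_j\E\Delta_j^2\le512k^2B^4\mathcal E/\gamma.
\end{equation}

\emph{Lost reward.} The history of WISE contains all past contexts. Given this history, the behavior of $\pi$ in window $j$ is a policy for $P_j$. Hence $J(\pi)\le\sum_j\E\sup_{\pi'}J(\pi',P_j)$.

Let $q=s(k+m)$. Every policy is within $2\sqrt sZ_{P_j}$ of the supremum for $P_j$. Applying Lemma \ref{lem:compare}(i) twice when $\Delta_j<1$, we see that the planned policy is always within
\[
10qB\sqrt{s\Delta_j}\,Z_{P_j}+1/n
\]
of that supremum. There are at most $2n/s$ windows, and $\E Z_{P_j}^2\le qB^2$. H\"older's inequality and \eqref{eq:estimation} give
\begin{align*}
J(\pi)-J(\mathrm{WISE})&\le1+4\gamma n\sqrt{k+m}\,B+10q^{3/2}s^{1/2}B^2(2n/s)^{3/4}\Big(\sum_j\E\Delta_j^2\Big)^{1/4}\\
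&\le C(k+m)^2B^3\mathcal E^{1/4}n^{9/10}.
\end{align*}
By Lemma \ref{lem:net}, $\mathcal E\le C(d+k+m)^2\log(2n(k+m)B)$, and \eqref{eq:weak} follows. It applies to every $s$-window policy, so Theorem \ref{thm:window} gives \eqref{eq:upper}.
\end{proof}

\section{Proofs for Theorem \ref{thm:lower} and Corollary \ref{cor:time}}\label{app:lower}
\subsection{The Delay Line}
\begin{proof}[Proof of Lemma \ref{lem:delay}]
Let $\tilde x$ be the stationary autoregression with coefficient $e^{-1/T}$ and unit variance. Its spectral density satisfies $f(\lambda)\le C\min\{T,1/(T\lambda^2)\}$ on $[-\pi,\pi]$. Put $M=K^4$. If $L\le M$, use an exact delay. Otherwise put $\tau=L/M$ and $a=(\tau-1)/(\tau+1)\in(0,1)$, and define
\[
x_0=\tilde x,\qquad x_l(t)=ax_l(t-1)-ax_{l-1}(t)+x_{l-1}(t-1),\qquad x=x_M.
\]
The vector $(x_0,\dots,x_M)$ is the state of a stable system. Each stage is an all-pass filter with response $e^{-\mathrm i\psi(\lambda)}$, where $\psi(0)=0$ and
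\[
\psi'(\lambda)=\frac{\tau}{1+(\tau^2-1)\sin^2(\lambda/2)}.
\]
Thus $x$ has the same spectral density as $\tilde x$, and $|\psi(\lambda)-\tau\lambda|\le\tau^3|\lambda|^3/12$. The error $E(\lambda)=|e^{-\mathrm iM\psi(\lambda)}-e^{-\mathrm iL\lambda}|$ is therefore at most $2\min\{1,L|\lambda|M^{-2/3}\}$. Hence
\[
\int fE^2\le CLM^{-2/3}/T\le CK^{-2/3}=C\epsilon^{24},\qquad\int f^2E^2\le CT\epsilon^{24}.
\]
Up to a factor $2\pi$, these integrals are the two quantities in \eqref{eq:delay}, by Parseval's identity.
\end{proof}

\subsection{Decomposition of the Value}
For a policy $\pi$, let $\mathrm{Cost}\ge0$ be the expected total amount by which its nominal parts fall short of $\nu_t^*$. Let $\mathrm{Bonus}$ be the expected total signal that it collects from messages of level $D+1$.

The keys of level $D+1$ contribute zero in expectation, since their signals are independent of all earlier observations. The signals of levels $j\le D$ contribute at most $2\sqrt k\,\alpha_D\epsilon^{-2}\le\epsilon\beta$ per round in absolute value. Therefore
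\begin{equation}\label{eq:decomp}
\big|J(\pi)-(\bar J-\mathrm{Cost}+\mathrm{Bonus})\big|\le\epsilon\beta n.
\end{equation}

Write $\sigma_0(t)=\omega$ and $\sigma_j(t)=\sign g^j(t)$. We use two elementary facts. An output with time constant $T$ satisfies $\E(x(t)-x(v))^2\le2|t-v|/T$. If $g$ is standard normal and $\E(\hat g-g)^2\le\delta$, then
\begin{equation}\label{eq:sign}
\Prob(\sign\hat g\ne\sign g)\le\Prob(|g|\le\delta^{1/3})+\Prob(|\hat g-g|\ge\delta^{1/3})\le2\delta^{1/3}.
\end{equation}

\subsection{A Policy That Knows the System}
\begin{proof}[Proof of Lemma \ref{lem:informed}]
\emph{The policy.} For $j\in[D+1]$, it plays a key of level $j$ when $t\equiv2j-1\pmod\ell$ and a message of level $j$ when $t\equiv2j\pmod\ell$. In unused rounds, and in place of messages of level $1$ before time $0.6n$, it plays a fixed key of level $1$.

The \emph{$j$-epoch at $u$}, where $u$ is a multiple of $h_j$, consists of the rounds $u+1,\dots,u+h_j$. Within it, level $j$ uses one key index and one message index. For $j\le D$, the coordinate $b$ starts at $1$ and advances cyclically every $\ell$ rounds. A message in round $t$ is paired with the key in round $t-L_j$. That key has the same coordinate and belongs to the $j$-epoch at $u-L_j+1$. Call an epoch \emph{matched} if its message index equals the index of the paired keys.

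After a $j$-epoch with $j\le D$ and message index $i$, the policy forms an estimate $\hat g^j$. Its coordinate $b$ is the average of
\[
\big(X_{t,a_t}-\hat\nu_t-X_{t-L_j,a_{t-L_j}}\big)/\alpha_j
\]
over the level $j$ message rounds of the epoch that have coordinate $b$. Here $\hat\nu_t=\nu_t(1,\omega)$ if $j=1$, and $\hat\nu_t=\epsilon\langle i,\theta_t^{j-1}\rangle$ otherwise.

At level $1$, both indices are always $\omega$. For $j\ge2$, they are chosen at the start of each $j$-epoch. The key index is the sign of the latest $\hat g^{j-1}$. The message index is $\sign\bar\theta$, where $\bar\theta$ is the average of $\theta^{j-1}$ over the preceding $h_j$ rounds. At level $D+1$, the choice of $\pm$ is the sign of the reward of the paired key. A fixed default is used whenever the required data do not yet exist.

\emph{Cost.} Let $j\ge2$, and consider a $j$-epoch at $u>0$. For $u\le t\le u+h_j$,
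\begin{equation}\label{eq:track}
\E\big(\bar\theta_b-g_b^{j-1}(t)\big)^2\le4h_j/T_{j-1}+1/h_j\le C/K=C\beta^2.
\end{equation}
In each round, $\epsilon\|g^j(t)\|_1\le1$ holds for all $j$ except with probability at most $n^{-2}$. The nominal shortfall has bounded second moment, so the exceptions cost at most $C$ in total.

Outside the exceptions, consider first a message round of level $j\ge2$. There $\nu_t^*=\epsilon\|g^{j-1}(t)\|_1$, and the shortfall is at most $2\epsilon\|\bar\theta-g^{j-1}(t)\|_1$. In every other round, $\nu_t^*=0$ and the shortfall is at most $1/n$. The first epochs of the levels $j\ge2$ lie within the first $h_2\le n/K^2$ rounds. By \eqref{eq:track}, $\mathrm{Cost}\le Cr\epsilon\beta n$.

\emph{Bonus.} Put $u_1=0.6n$ and $u_{j+1}=u_j+L_{j+1}+2h_j$. Then $u_{D+1}\le0.65n$. We claim that a $j$-epoch at $u\ge u_j$ is unmatched with probability at most $(j-1)Cr\epsilon^{1/3}$. This is clear for $j=1$.

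Consider a $(j+1)$-epoch at $u\ge u_{j+1}$. The index of its paired keys was computed from the last $j$-epoch completed by time $u-L_{j+1}+1$. That $j$-epoch is at a time no earlier than $u_j$. Let $i$ be its message index. If it is matched, then $\hat g^j_b$ equals the average of
\begin{equation}\label{eq:decode}
\tilde g^j_b(t)+\epsilon^{-2}\big(p_b^{j,i}(t)-\tilde p_b^{j,i}(t-L_j)\big)+\zeta_t/\alpha_j
\end{equation}
over at least $h_j/(2\ell r)$ rounds. Here $\zeta_t$ is the noise of $\mathrm{message}(j,i,b)$ in round $t$, minus the noise of $\mathrm{key}(j,i,b)$ in round $t-L_j$, minus $\epsilon\langle i,\phi_t^{j-1}\rangle$ if $j\ge2$.

We bound the average of \eqref{eq:decode} without conditioning on a match. The index $i$ is determined by earlier contexts. So it is independent of the pads, and the $\zeta_t$ are uncorrelated and centered, with variance at most $3$. The last term of the average thus has mean square at most $6\ell r\epsilon^2\le\epsilon$. By \eqref{eq:delay}, the middle term has mean square at most $\epsilon^2$. Every $t$ in the average is within $2h_j$ of $u-L_{j+1}$. By \eqref{eq:delay} again, the first term differs from $g_b^j(u)$ by at most $C\epsilon$ in mean square.

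By \eqref{eq:sign}, the sign vector of these averages equals $\sigma_j(u)$ except with probability $Cr\epsilon^{1/3}$. By \eqref{eq:track} and \eqref{eq:sign}, so does the message index of the $(j+1)$-epoch. A union bound proves the claim.

Since $Dr\epsilon^{1/3}\le r\ell^{-1/3}\to0$, every message of level $D+1$ after time $0.7n$ lies in a matched epoch with probability $1-o(1)$. There are at least $0.29n/\ell$ such messages. All indices are independent of the $y^i$ and of the observation noise at level $D+1$. A matched message therefore earns the signal $\beta\E[y\sign(y+\eta)]=\beta/\sqrt\pi$ on average, where $y,\eta$ are independent standard normals. Any other message of this level earns zero on average. Thus $\mathrm{Bonus}\ge\beta n/(8\ell)$, and \eqref{eq:decomp} completes the proof.
\end{proof}

\subsection{An Arbitrary Learner}
\begin{proof}[Proof of Lemma \ref{lem:uninformed}]
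Draw $\omega$ uniformly, and include this draw in all probabilities and expectations.

\emph{A bonus requires the right key.} Let $A_t$ be the event that round $t$ plays a message of level $D+1$, and round $t-L_{D+1}$ played the key of that level with the same index. If $\mathrm{key}(D+1,i)$ was not played in round $t-L_{D+1}$, then $y^i(t)$ has affected no observation before round $t$. It then contributes zero in expectation. The index of the key that was played is chosen independently of $(y^i(t))_i$, so its signal is standard normal. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bonus}
\mathrm{Bonus}\le\beta\sum_{t\le n}\sqrt{\Prob(A_t)}\le\beta n\Big(\frac1n\sum_{t\le n}\Prob(A_t)\Big)^{1/2}.
\end{equation}
In particular, $\mathrm{Bonus}\le\beta n$. If $\mathrm{Cost}>2\beta n$, the lemma follows from \eqref{eq:decomp}. So assume that $\mathrm{Cost}\le2\beta n$.

\emph{Wrong messages are rare.} Call round $t$ \emph{wrong} if it plays a message of some level $j$ with an index other than $\sigma_{j-1}(t)$. A wrong round has nominal shortfall at least $2\epsilon^{10}$, unless some gate coordinate has modulus below $\epsilon^9$. Hence
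\begin{equation}\label{eq:wrong}
\sum_{t\le n}\Prob(t\text{ is wrong})\le nDr\epsilon^9+\frac{2\beta n}{2\epsilon^{10}}\le2\epsilon^8n.
\end{equation}

\emph{Lists.} For $j\le D$ and an integer $v\le n$, let $\mathscr L_j(v)$ be the set of indices whose level $j$ keys are played more than $\epsilon^6T_j$ times within distance $W_j$ of round $v-L_j$. Let $\mathscr L_{D+1}(v)$ contain the index of the level $D+1$ key played in round $v-L_{D+1}$, if there is one. Every list has at most $3\epsilon^{-7}$ elements. The list $\mathscr L_j(v)$ is determined by the actions up to round $v-L_j+W_j$, and it is empty if $v\le0$. Define
\[
\varphi_j\triangleq\frac1n\sum_{v\in[n]}\Prob\big(\sigma_{j-1}(v)\in\mathscr L_j(v)\big).
\]
We will prove
\begin{equation}\label{eq:induction}
\varphi_1\le4\epsilon,\qquad\varphi_{j+1}\le\varphi_j+13\epsilon\quad(j\in[D]).
\end{equation}
Given this, $\varphi_{D+1}\le7\ell\epsilon$. On $A_t$, either $t$ is wrong or $\sigma_D(t)\in\mathscr L_{D+1}(t)$. So the average in \eqref{eq:bonus} is at most $7\ell\epsilon+2\epsilon^8\le9\ell^{-3}$, and \eqref{eq:decomp} proves the lemma.

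\emph{The first level.} The lists of level $1$ are determined by round $n-L_1+W_1\le n/2$. Until then $\chi\le1/n$. By Pinsker's inequality, replacing $\chi$ by zero changes the law of the history up to that round by at most $n^{-1/2}\le\epsilon$ in total variation. After the replacement, each list is independent of $\omega$, and it contains $\omega$ with probability at most $3\epsilon^{-7}2^{-r}=3\epsilon$. Thus $\varphi_1\le4\epsilon$.

\emph{The induction step.} Fix $j\in[D]$ and $v\in[n]$. Write
\[
T=T_j,\qquad v'=v-L_{j+1},\qquad\sigma=\sigma_{j-1}(v'),\qquad u=v'+W_{j+1}.
\]
The list $\mathscr L=\mathscr L_{j+1}(v)$ is determined by round $u$. Consider two kinds of plays:
\begin{enumerate}[label=(\alph*)]
\item keys of level $j$ with index $\sigma$, within distance $W_j$ of round $v'-L_j$;
\item messages of level $j$ with an index other than $\sigma$, within distance $W_j$ of round $v'$.
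\end{enumerate}
Let $G$ be the event that, up to round $u$, there are at most $\epsilon^6T$ plays of each kind. We claim that
\begin{equation}\label{eq:secrecy}
\Prob\big(G,\ \sigma_j(v)\in\mathscr L\big)\le4\epsilon.
\end{equation}

The index $\sigma$ is independent of the gate and the pads of level $j$. Given $\sigma$, the vectors $\zeta=g^j(v)$ and $\zeta'=p^{j,\sigma}(v')$ are therefore independent standard normals. Regress the gate on $\zeta$ and the pad on $\zeta'$. Up to residual processes that are independent of $(\zeta,\zeta')$,
\[
g^j(t)=e^{-|t-v|/T}\zeta,\quad\tilde g^j(t)=\psi_1(t)\zeta,\quad
p^{j,\sigma}(t)=e^{-|t-v'|/T}\zeta',\quad\tilde p^{j,\sigma}(t)=\psi_2(t)\zeta'.
\]
By \eqref{eq:delay},
\begin{equation}\label{eq:kernels}
\sum_t\big(\psi_1(t)-e^{-|t-v'|/T}\big)^2\le\epsilon^6T,\qquad
\sum_t\big(\psi_2(t)-e^{-|t-v'+L_j|/T}\big)^2\le\epsilon^6T.
\end{equation}

Condition on the residuals, all other latent processes, $\omega$, and the private randomness of the learner. Let $P_{\zeta,\zeta'}$ be the law of the history up to round $u$ for given values of $\zeta$ and $\zeta'$. Under this law, each observation is a fixed mean plus fresh standard normal noise. Compare $P_{\zeta,\zeta'}$ with $P_{0,\zeta'+\epsilon^2\zeta}$, in which the value of the gate has been moved into the pad. The means differ only as follows.
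\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}\hline
Observation in round $t$ & Difference of means\\\hline
$\mathrm{message}(j,\sigma,b)$ & $\alpha_j\zeta_b\big(\psi_1(t)-e^{-|t-v'|/T}\big)$\\
$\mathrm{message}(j,i,b)$ with $i\ne\sigma$ & $\alpha_j\zeta_b\psi_1(t)$\\
$\mathrm{key}(j,\sigma,b)$ & $-\alpha_j\zeta_b\psi_2(t)$\\
$\theta_t^j$, or a message of level $j+1$ & norm at most $\|\zeta\|e^{-|t-v|/T}$\\\hline
\end{tabular}
\end{center}

Stop the history as soon as an action is selected that violates $G$, before its reward is seen. We sum the squared differences along the stopped history. By \eqref{eq:kernels}, the first row contributes at most $\alpha_j^2\|\zeta\|^2\epsilon^6T$. For each of the next two rows, at most $\epsilon^6T$ plays fall within distance $W_j$ of the center of the exponential in \eqref{eq:kernels}. Elsewhere that exponential is at most $e^{-1/\epsilon}$. Each of these rows therefore contributes at most
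\[
\alpha_j^2\|\zeta\|^2\big(4\epsilon^6T+2ne^{-2/\epsilon}\big).
\]
Since $v-u\ge T/(2\epsilon)$, the last row contributes at most $2n\|\zeta\|^2e^{-1/\epsilon}$. As $\alpha_j^2T=\epsilon^{-3}$ and $n\le e^\ell$, the total is at most $C\epsilon^3\|\zeta\|^2$.

The event $G\cap\{\sign\zeta\in\mathscr L\}$ is determined by the stopped history. The chain rule for the Kullback--Leibler divergence and Pinsker's inequality now give
\[
P_{\zeta,\zeta'}\big(G,\ \sign\zeta\in\mathscr L\big)\le P_{0,\zeta'+\epsilon^2\zeta}\big(\sign\zeta\in\mathscr L\big)+C\epsilon^{3/2}\|\zeta\|.
\]
Integrate over $\zeta'\sim\mathscr N(0,I)$. Removing the shift $\epsilon^2\zeta$ changes the integral by at most $\epsilon^2\|\zeta\|$. The law of $\mathscr L$ then no longer depends on $\zeta$, and $\sign\zeta$ is a uniform index. Integrating over $\zeta$ gives the bound $3\epsilon+C\sqrt r\,\epsilon^{3/2}\le4\epsilon$. This proves \eqref{eq:secrecy}.

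If $G$ fails, then either $\sigma_{j-1}(v')\in\mathscr L_j(v')$, or there are more than $\epsilon^6T$ plays of kind (b). Averaged over $v\in[n]$, the first alternative has probability at most $\varphi_j$.

A play of kind (b) in round $t$ requires that $t$ is wrong or that $\sigma_{j-1}(t)\ne\sigma_{j-1}(v')$. The latter is impossible for $j=1$. For $j\ge2$, by \eqref{eq:sign}, it has probability at most $2r(2W_j/T_{j-1})^{1/3}\le\epsilon^8$. Markov's inequality and \eqref{eq:wrong} bound the average probability of the second alternative by
\[
\frac{2W_j+1}{\epsilon^6T}\cdot3\epsilon^8\le9\epsilon.
\]
Together with \eqref{eq:secrecy}, this proves \eqref{eq:induction}.
\end{proof}

\subsection{Completing the Proofs}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Section \ref{sec:hard} verifies the assumptions and the size of the systems. By Lemmas \ref{lem:informed} and \ref{lem:uninformed}, the average of $R_n$ over $\omega$ is at least $\beta n/(10\ell)=n/(10\ell^{73})$. This exceeds $n/(\log n)^{74}$ for large $n$.
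\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:time}]
For $k,m\le d$ and $B=2$, inequality \eqref{eq:upper} gives $R_n\le Cd^3n^{1-1/(800d^2)}$. This is at most $n/d$ once $n\ge\exp(Cd^2\log d)$.

For the lower bound, take $n=\lceil\exp(d^{1/721})\rceil$. For large $d$ we have $(2\log n)^{720}\le d$ and $(\log n)^{74}<d$. Theorem \ref{thm:lower} then gives $n^*(d)>n$.

Finally, apply Theorem \ref{thm:lower} to WISE. On the resulting system, \eqref{eq:weak} gives
\[
J^*-J_s^*\ge n/(\log n)^{74}-n^{19/20}(\log n)^{C},
\]
which proves the last statement.
\end{proof}

\end{document}
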